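\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}

\title{The Network, Not a Chain, as the Hard Instance:\\
A Short Proof of the Locality Bound in\\
Distributed Offline Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Shihab's locality theorem: computing a discounted
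optimal value function to accuracy $\eps$ takes at least
$L_\eps=\lfloor\log(1/(2\eps))/\log(1/\gamma)\rfloor$ communication rounds on any
network of diameter at least $L_\eps$. The original proof places a chain of
states inside the network. We use the network itself as the Markov decision
process and put a one-bit reward at one vertex. An accurate value at a distant
vertex reveals the bit, and a bit travels one edge per round. The proof uses no
lemmas and gives a slightly stronger bound. Together with the textbook analysis
of value iteration, it determines the optimal number of rounds exactly on every
connected graph.
\end{abstract}

\section{Introduction}

When an offline dataset is split among machines, a Bellman backup on one machine
may need values held by another. These dependencies form a graph, and the cost
of synchronization is measured by the number of rounds of communication along
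its edges. The main theorem of \citet[Theorem~6]{shihab2026} says that this
number is at least
\[
L_\eps:=\left\lfloor\frac{\log(1/(2\eps))}{\log(1/\gamma)}\right\rfloor
\]
whenever the diameter is at least $L_\eps$, however large the messages are. This
paper looks for the most direct reason why.

\paragraph{Thesis.}
No special instance has to be fitted into the network. A graph is already a
Markov decision process (MDP), whose states are the vertices and whose actions
are steps along edges. In this MDP a reward and a message cover distance at the
same speed, and the theorem follows.

\paragraph{Our results.}
There are three statements, of which the first is the main one.

\emph{(i) Locality lower bound (Theorem~\ref{thm:lower}).} At least $L$ rounds
are needed for every $L\le\diam(G)$ with $\gamma^L>2\eps(1-\gamma)$. The choice
$L=L_\eps$ is Shihab's theorem.

\emph{(ii) Direct-propagation upper bound (Theorem~\ref{thm:direct}).} With
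$\delta$-accurate backups, $T$ rounds give error at most
$(\gamma^T+\delta)/(1-\gamma)$. This is the companion bound of
\citet[Theorem~15]{shihab2026}.

\emph{(iii) Exact round complexity (Corollary~\ref{cor:exact}).} With exact
backups, the largest $L$ allowed in (i) is the optimal number of rounds.

\paragraph{What this means.}
Nothing is lost by using the simple instance. By (iii), no other instance on the
same graph can force even one more round.

\paragraph{What we do not claim.}
Like the original, our lower bound compares two executions that a distant
machine cannot tell apart. The simplification is in the instance and in what
must be checked about it. The proof of (ii) is classical, and is included to
make (iii) self-contained. We neither use nor reprove Shihab's results on
gossip, on bit complexity, or on asynchronous upper bounds.

\section{Related Work}

\paragraph{Distributed offline dynamic programming.}
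The model and the theorem are due to \citet{shihab2026}, whose proof is the only
earlier one we know. Section~\ref{sec:discussion} compares the two.

\paragraph{Lower bounds for value iteration.}
\citet[Theorem~3]{goyal2023} use a chain with optimal values
$\gamma^{i-1}/(1-\gamma)$ to bound the convergence of first-order methods, and
\citet{lee2023} prove a related bound for the Bellman error. Those results
concern iterates satisfying a span condition. Here the computation is
unrestricted and the constraint is a given communication graph.

\paragraph{Goal-reaching problems.}
Navigation on a graph with a rewarded goal is a standard example in
reinforcement learning \citep{koenig1996}. It is well known that its optimal
value decays geometrically with distance to the goal \citep{bertram2018}, and
\citet[Proposition~4.1]{zhai2022} relate that distance to the number of sweeps
of value iteration. We borrow this example and take the graph to be the
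communication network.

\paragraph{Locality and parallel dynamic programming.}
That information crosses one edge per round is the basic principle of the LOCAL
model \citep{linial1992,peleg2000}. Distributed value iteration goes back to
\citet{bertsekas1982}. The error recursion in Section~\ref{sec:direct} is the
usual one for approximate value iteration
\citep[Section~2.3.1]{bertsekas2018}.

\section{Problem Setup}

\subsection{MDP and Offline Data}

An MDP has states $\cS$, actions $\cA$, a transition kernel $P$, rewards
$r(s,a)\in[0,1]$, and a discount $\gamma\in(0,1)$. Its optimal value
$V^\star(s)$ is the largest expected discounted return from $s$. Thus
$0\le V^\star\le 1/(1-\gamma)$, and $V^\star$ is the fixed point of
\[
(\cT V)(s)=\max_{a\in\cA}\bigl(r(s,a)+\gamma\,\E[V(s')\mid s,a]\bigr).
\]
In an \emph{instance}, the states are partitioned among machines $1,\dots,M$.
Machine $j$ owns $\cS_j$ and stores a shard $\cD_j$ of transitions $(s,a,r,s')$
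with $s\in\cS_j$. The instance is \emph{exact} if the empirical rewards and
transition frequencies in each $\cD_j$ equal $r$ and $P$ on $\cS_j\times\cA$.

\subsection{Data-Induced Dependency Graph}

\begin{definition}[Support graph]
Two distinct machines are adjacent in the support graph $G$ if one of them
stores a transition into a state owned by the other.
\end{definition}

Distances are measured in this undirected graph, which we take to be connected.

\subsection{Communication Model}

Each machine starts with its shard and the public information: $G$, $\gamma$,
$\eps$, and the ownership of states. In a round, it computes without
restriction, sends a message of any size to each neighbor, and receives its
neighbors' messages. After the last round, it computes and outputs estimates for
the states it owns. A protocol is \emph{$\eps$-accurate on $G$} if all these
estimates are within $\eps$ of $V^\star$ on every exact instance with support
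graph $G$. Asking for accuracy only on exact instances makes a lower bound
stronger.

\begin{remark}[Why fix only the support graph?]
As in Shihab's proof, instances share the support graph, while the directions of
the dependencies are free. The theorem needs this convention. If the
dependencies are prescribed to alternate along a path,
$1\to2\leftarrow3\to4\leftarrow\cdots$, then the even machines can solve their
parts alone, and one round suffices at any diameter.
\end{remark}

\section{Locality Lower Bound}

\begin{theorem}[Locality lower bound]
\label{thm:lower}
Let $\gamma\in(0,1)$ and $\eps\in(0,1/2)$. If an integer $0\le L\le\diam(G)$
satisfies $\gamma^L>2\eps(1-\gamma)$, then every protocol that is
$\eps$-accurate on $G$ uses at least $L$ rounds. In particular, since
$\gamma^{L_\eps}\ge2\eps$, at least $L_\eps$ rounds are needed whenever
$\diam(G)\ge L_\eps$.
\end{theorem}

\begin{proof}
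Use $G$ as the MDP. Each machine owns one state, itself, and stores all
transitions out of it. Action $k\in\{1,\dots,M\}$ moves to $k$ if $k$ is a
neighbor, and otherwise stays put. This instance is exact and has support graph
$G$.

Take $u,v$ at distance $L$, and let the reward be $b\in\{0,1\}$ at $v$ and $0$
elsewhere. From $u$ it is optimal to walk to $v$ and stay, so
\[
V^\star(u)=b\,\frac{\gamma^L}{1-\gamma}.
\]
The two possible values are more than $2\eps$ apart, so the output of $u$ must
depend on $b$. Initially only the memory of $v$ depends on $b$, and a round can
extend this dependence only to neighbors of machines that already have it.
Reaching $u$ therefore takes $L$ rounds.
\end{proof}

\subsection{Three consequences of the same argument}

The proof of the main theorem is complete. We record three variants.

\begin{corollary}[Randomness, delay, and a single action]
Let $L$ be as in Theorem~\ref{thm:lower}.
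\begin{enumerate}
\item[(a)] The bound holds for randomized protocols that succeed with
probability greater than $1/2$ on each instance.
\item[(b)] If a message sent in round $t$ may be withheld until the end of round
$t+D-1$, then $DL$ rounds are needed in the worst case.
\item[(c)] The bound holds even if accuracy is required only for MDPs with one
action.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Use the same random bits for $b=0$ and $b=1$. With positive probability both
runs succeed. Fix such bits and apply the proof to these two runs.

(b) Withhold every message as long as allowed. If a machine's memory first
depends on $b$ at the end of round $t$, its messages can depend on $b$ only from
round $t+1$ on. These arrive no earlier than the end of round $t+D$, so each
edge costs $D$ rounds.

(c) Let $p(k)$ be a neighbor of $k$ closer to $v$, with $p(v)=v$. Machine $j$
owns a state $(j,k)$ for $k=j$ and for each neighbor $k$, and stores its only
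transition, $(j,k)\mapsto(k,p(k))$. Give reward $b$ to the states owned by $v$
and $0$ to the others. The support graph is $G$, and the state $(u,p(u))$ has
value $b\gamma^L/(1-\gamma)$. The rest of the proof is unchanged.
\end{proof}

Part (b) contains the asynchronous lower bound of
\citet[Theorem~19]{shihab2026}.

\section{Direct Boundary Propagation Upper Bound}
\label{sec:direct}

\subsection{Algorithm}

Machine $j$ has a local backup $\widetilde{\cT}_j$, built from its shard, which
reads only values owned by $j$ and its neighbors. In each round, the machines
send their current values to their neighbors and then set
$V^{(t+1)}|_{\cS_j}=\widetilde{\cT}_jV^{(t)}$. It is enough to send the values
that the recipient reads, which are called boundary values.

\begin{assumption}[Accurate local backups]
\label{ass:local}
The inequality $|(\widetilde{\cT}_jV)(s)-(\cT V)(s)|\le\delta$ holds for all
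$j$, all $s\in\cS_j$, and all bounded $V$.
\end{assumption}

On an exact instance, the empirical Bellman backup satisfies this with
$\delta=0$.

\subsection{Error and round complexity}

\begin{theorem}[Direct-propagation upper bound]
\label{thm:direct}
Under Assumption~\ref{ass:local}, for bounded $V^{(0)}$ and all $T\ge0$,
\[
\|V^{(T)}-V^\star\|_\infty
\le\gamma^T\|V^{(0)}-V^\star\|_\infty+\frac{\delta}{1-\gamma}.
\]
For $V^{(0)}=0$, the error is at most $(\gamma^T+\delta)/(1-\gamma)$. It is then
at most $\eps+\delta/(1-\gamma)$ once
$T\ge\frac1{1-\gamma}\log\frac1{(1-\gamma)\eps}$.
\end{theorem}

\begin{proof}
Put $e_t=\|V^{(t)}-V^\star\|_\infty$. Since $\cT$ fixes $V^\star$ and is a
$\gamma$-contraction (Lemma~\ref{lem:contraction}),
\[
e_{t+1}\le\|V^{(t+1)}-\cT V^{(t)}\|_\infty+\|\cT V^{(t)}-\cT V^\star\|_\infty
\le\delta+\gamma e_t.
\]
Iterating gives the first claim. The others follow from
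$\|V^\star\|_\infty\le1/(1-\gamma)$ and $\gamma^T\le e^{-(1-\gamma)T}$.
\end{proof}

\begin{corollary}[Exact round complexity]
\label{cor:exact}
For $\eps\in(0,1/2)$, let $H_\eps$ be the largest integer $L$ with
$\gamma^L>2\eps(1-\gamma)$. The least number of rounds of a protocol that is
$\eps$-accurate on $G$ is
\[
R^\star=\min\{\diam(G),\,H_\eps\}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. In $\diam(G)$ rounds every
machine can collect all shards and solve the MDP. Alternatively, run direct
propagation from the constant $V^{(0)}=1/(2(1-\gamma))$, whose error is at most
$1/(2(1-\gamma))$. All machines know this constant, so the first backup needs no
messages. Hence $H_\eps$ rounds yield $H_\eps+1$ backups, and
Theorem~\ref{thm:direct} with $\delta=0$ bounds the error by
$\gamma^{H_\eps+1}/(2(1-\gamma))\le\eps$.
\end{proof}

\begin{remark}[Interpretation]
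For $\eps\le1-\gamma$, Theorem~\ref{thm:direct} gives the count
$O(\log(1/\eps)/(1-\gamma))$ stated by Shihab. That count cannot hold uniformly
over all $\eps$ and $\gamma$. For fixed $\eps$ and $\gamma\to1$, we have
$H_\eps\sim\frac1{1-\gamma}\log\frac1{1-\gamma}$, and this many rounds are
necessary on graphs of large diameter.
\end{remark}

\section{Implications for Canonical Graph Families}

\paragraph{Paths and grids.}
A path on $M$ machines has $R^\star=\min\{M-1,H_\eps\}$, and a
$\sqrt M\times\sqrt M$ grid has $R^\star=\min\{2\sqrt M-2,H_\eps\}$.

\paragraph{Expanders.}
A bounded-degree expander has diameter $\Theta(\log M)$, so
$R^\star=\Theta(\min\{\log M,H_\eps\})$.

\section{Discussion}
\label{sec:discussion}

\paragraph{What the proof removes.}
The original argument supposes a fast protocol, selects a path according to its
running time, builds a chain on that path, and solves the chain by backward
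substitution. The chain's support graph is only the path. To obtain an instance
on $G$, one must also add states and transitions for the remaining machines and
edges, a routine step that is left implicit there. Our instance has the right
support graph by definition, does not depend on the protocol, and has a value
that is read off from a distance. This removes the chain, the padding, and the
substitution. We also follow a single bit in place of a machine's whole
radius-$R$ view, so the separate statement about such views
\citep[Theorem~10]{shihab2026} is not needed.

\paragraph{The threshold.}
Shihab defines $L_\eps$ both by the floor formula and as
$\max\{L:\gamma^L>2\eps\}$. When $2\eps$ is an integer power of $\gamma$, the
floor is larger by one, and the original proof covers only the smaller number.
Theorem~\ref{thm:lower} covers both. Its extra factor $1-\gamma$ comes from
using reward $1$ in place of $1-\gamma$, a change that could also be made in the
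chain.

\paragraph{Limitations.}
The exact formula concerns worst-case instances, exact backups, and unbounded
messages. It says nothing about how much data is needed to make $\delta$ small.

\section{Conclusion}

When the network is its own MDP, estimating a value forces one bit to cross a
prescribed distance. This proves the locality theorem, and value iteration shows
that the resulting bound is exact.

\appendix

\section{Auxiliary Lemma}

The following standard fact is used only for the upper bounds.

\begin{lemma}[Bellman contraction]
\label{lem:contraction}
All bounded $U,V$ satisfy $\|\cT U-\cT V\|_\infty\le\gamma\|U-V\|_\infty$.
\end{lemma}

\begin{proof}
Let $c=\|U-V\|_\infty$. The operator $\cT$ is monotone and $U\le V+c$, so
$\cT U\le\cT(V+c)=\cT V+\gamma c$. Now exchange $U$ and $V$.
\end{proof}

\end{document}
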